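# THE QUADRATIC EIGENVALUE PROBLEM OF REGULARIZED TOTAL LEAST SQUARES: ITS SPECTRUM AND THE COST OF FIXED POLYNOMIAL PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Total Least Squares problems and trust-region subproblems can be solved through the rightmost eigenvalue of a quadratic eigenvalue problem. This paper determines where the other eigenvalues can lie. The nonreal ones fill the loop of an explicit cubic curve, with a corner of 60° at the rightmost eigenvalue. A necessary and sufficient condition is given for finitely many distinct nonreal points to be eigenvalues simultaneously.

These results are applied to polynomial preconditioners that are fixed in advance for all problems whose Lagrangian Hessian has condition number at most $\kappa$. The least degree that makes the rightmost eigenvalue dominant by a factor of two has exact order $\kappa^{3/5}$, whereas Chebyshev acceleration needs order $\kappa$ products per digit. When $r$ vectors are iterated, the exponent stays at $3/5$ if and only if $r/\log\kappa\to0$, and it falls to $1/2$ if and only if $r/\log\kappa\to\infty$.

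*AMS subject classification:* 65F15, 65F20, 15A18.

*Key words:* Quadratic eigenvalue problem, Total Least Squares, trust-region subproblem, polynomial preconditioning.

## 1 Introduction

Regularized Total Least Squares (RTLS) treats an ill-conditioned system $Ax\approx b$, $A\in\mathbb R^{m\times n}$, with errors in both $A$ and $b$, by solving

$$\min_x f(x):=\frac{\|Ax-b\|^2}{1+\|x\|^2}\quad\text{subject to}\quad\|Lx\|=\delta. \tag{1.1}$$

The RTLSQEP method of Sima, Van Huffel and Golub [14] replaces (1.1) by a sequence of problems

$$\min_y\; y^TWy-2h^Ty\quad\text{subject to}\quad\|y\|=\delta, \tag{1.2}$$

with $W$ symmetric. For nonsingular $L$ and current iterate $x$, one may take $W=L^{-T}(A^TA-f(x)I)L^{-1}$ and $h=L^{-T}A^Tb$. A rectangular $L$ leads to the same form. The Lagrange multiplier $\lambda_*$ of (1.2) is the rightmost eigenvalue of the quadratic eigenvalue problem (QEP)

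$$\big((W+\lambda I)^2-\delta^{-2}hh^T\big)u=0. \tag{1.3}$$

This QEP is due to Gander, Golub and von Matt [4]. Its linearization also underlies the trust-region solver of Adachi, Iwata, Nakatsukasa and Takeda [1].

The convergence of the outer iteration was analyzed by Beck and Teboulle [2]. The work lies in the inner problem, where the wanted eigenvalue need not have the largest modulus. Polynomial or rational preconditioning is recommended in [14, §3.5] for this reason, but no preconditioner is specified. To choose one, and to know its cost, one has to know where the unwanted eigenvalues are.

Earlier results concern the right end of the spectrum. Lampe and Voss [10] showed that the largest real eigenvalue is rightmost, although it need not be positive. Zhou, Bai and Li [17] excluded nonreal eigenvalues with the same real part. Rontsis, Goulart and Nakatsukasa [12] related the second rightmost eigenvalue to the local nonglobal minimizer of (1.2).

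On the algorithmic side, let $\kappa$ bound the condition number of the Lagrangian Hessian $W+\lambda_*I$. The Lanczos method applied directly to (1.2) needs $O(\kappa^{1/2})$ products per digit [3]. Jia and Wang [6] compare it with Arnoldi methods for the linearized QEP.

The present paper has three main results.

1. **The region of the spectrum** (Theorem 3.1). Let $h\ne0$ and $\Lambda=\|W+\lambda_*I\|$. Every nonreal eigenvalue $\lambda_*+\Lambda(-\sigma+i\tau)$ satisfies $\sigma>0$ and $(3+\sigma)\tau^2\le(1-\sigma)\sigma^2$. Every such point occurs for some problem.
2. **The sets of eigenvalues that can occur together** (Theorem 3.2). Finite sets of distinct nonreal eigenvalues are characterized by an integral inequality. Moreover, for fixed $0<\alpha<\pi/6$, the largest possible number of eigenvalues seen from $\lambda_*$ at an angle of at least $\alpha$ with the real axis has order $\log\kappa$, however large $n$ is.
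3. **The cost of preconditioning** (Theorem 4.3). Suppose one polynomial has to serve all problems with given $\lambda_*$, $\Lambda$ and $\kappa<\infty$. The least degree that damps the unwanted eigenvalues by a factor $\varepsilon\le1/2$ has order $\kappa^{3/5}\log(1/\varepsilon)$. Iterating $r\le\log\kappa$ vectors lowers the degree by a factor exponential in $r$. Order $\log^2\kappa\,\log\log\kappa$ vectors suffice to replace $\kappa^{3/5}$ by $\kappa^{1/2}$.

The lower bounds do not cover methods, such as Arnoldi's, that adapt the polynomial to the individual problem.

Several classical tools are used: the Markov moment problem [9], Faber polynomials [8], and the Carleman–Tsuji inequality [16]. Faber polynomials were used as eigenvalue filters by Heuveline and Sadkane [5], and the effect of a given corner on polynomial approximation is well known. The contribution here is to determine the spectra of (1.3), and to derive matching bounds from them.

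Section 2 fixes the formulations. Section 3 describes the spectrum, and Section 4 treats preconditioners.

## 2 Problem formulations

Norms are Euclidean, logarithms are natural, and eigenvalues are counted with algebraic multiplicity. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 The normalized problem

Let $h\neq0$ and let $y_*$ solve (1.2). The optimality conditions [4], [11] state that $(W+\lambda_*I)y_*=h$ and that $W+\lambda_*I$ is positive semidefinite. For $\Lambda\ge\|W+\lambda_*I\|$, set

$$S=\frac{W+\lambda_*I}{\Lambda},\qquad e=\frac{y_*}{\delta},\qquad g=Se,\qquad z=\frac{\lambda-\lambda_*}{\Lambda}.$$

Then (1.3) becomes $((S+zI)^2-gg^T)u=0$, and the wanted eigenvalue is $z=0$. The companion matrix used in [14] is similar to $\lambda_*I+\Lambda N$, where

$$N=\begin{pmatrix}-S&gg^T\\ I&-S\end{pmatrix}.$$

Let $s_i\in[0,1]$ be the eigenvalues of $S$. Let $w_i$ be the squared coordinates of $e$ in an orthonormal eigenbasis, so that $\sum w_i=1$. Then $\det(zI-N)=\det(S+zI)^2\,d(z)$, with

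$$d(z)=1-\sum_i\frac{w_is_i^2}{(s_i+z)^2}=zF(z),\qquad F(z)=\sum_iw_i\frac{2s_i+z}{(s_i+z)^2}. \tag{2.1}$$

Throughout, $\kappa\ge4$ and $\gamma=1/\kappa$. The class $\mathcal P_\kappa$ consists of all pairs $(S,e)$, of any order, with $\|e\|=1$ and all $s_i\in[\gamma,1]$. Eigenvalues $\gamma$ and $1$ can always be appended to $S$ with weight zero. The lower bounds below therefore also hold when the norm and condition number of $S$ are prescribed exactly.

For a problem in $\mathcal P_\kappa$, the terms of $F(z)$ have a common sign when $z>-\gamma$ or $z<-2$. Hence zero is a simple eigenvalue, and the other real eigenvalues lie in $[-2,-\gamma]$. For $S=sI_n$,

$$\det(zI-N)=z(z+2s)(z+s)^{2n-2}. \tag{2.2}$$

Thus each point of $[-1,-\gamma]$ occurs with arbitrarily high multiplicity.

REMARK 2.1. *For any nonsingular $L$ of the appropriate order, each pair in $\mathcal P_\kappa$ arises at a fixed point of RTLSQEP.* Take $\delta=1$, $x=L^{-1}e$, $m=n+1$ and a small $\lambda>0$. Choose $A$ and $b$ with

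$$A^TA=L^T(S-\lambda I)L+I,\qquad A^Tb=L^TSe.$$

The component of $Ax-b$ in the range of $A$ has squared norm at most $\|x-\lambda L^Te\|^2<1+\|x\|^2$. The remaining component of $b$ can therefore be chosen so that $f(x)=1$. This gives $W=S-\lambda I$ and $h=Se$.

### 2.2 Polynomial preconditioners

Let $p$ be a polynomial with $p(0)=1$. Subspace iteration with $r$ vectors on $p(N)$ approaches the wanted eigenvector at an asymptotic rate governed by the $(r+1)$st largest modulus of an eigenvalue of $p(N)$ [15]. The case $r=1$ is the power method.

DEFINITION 2.1. *For an integer $r\ge1$ and $0<\varepsilon\le1/2$, let $k_r(\kappa,\varepsilon)$ be the least degree of a polynomial $p$ with $p(0)=1$ such that every problem in $\mathcal P_\kappa$ has at most $r$ eigenvalues $z$, zero included, with $|p(z)|>\varepsilon$.*

This quantity does not depend on the choice of linearization.

## 3 The spectrum of the quadratic eigenvalue problem

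The notation $z=-\sigma+i\tau$ and $\angle z=|\arg(-z)|$ will be used.

### 3.1 Region of the nonreal eigenvalues

THEOREM 3.1. *Let $h\ne0$, with $S$ possibly singular. Every nonreal eigenvalue of $N$ satisfies $\sigma>0$, $\sigma\ge\min_is_i$, and*

$$(3+\sigma)|z|^2\le4\sigma^2. \tag{3.1}$$

*In particular, $\angle z<\pi/6$ and $|z|^2\le\sigma<1$. Conversely, every nonreal $z$ that satisfies (3.1) and $\sigma>0$ is an eigenvalue of a problem of order two with $s_1,s_2\in[2\sigma/3,1]$.*

PROOF. Fix a nonreal $z$ and write $\langle\chi\rangle=\sum_iw_i\chi(s_i)/|s_i+z|^4$. From (2.1),

$$\operatorname{Im}d(z)=2\tau\langle s^2(s-\sigma)\rangle,\qquad \operatorname{Im}F(z)=-\tau\langle3s^2-4\sigma s+|z|^2\rangle. \tag{3.2}$$

Since $d=zF$ and $z$ is not real, $d(z)=0$ holds if and only if both brackets vanish.

Put $D(t)=4t\sigma^2-(3t+\sigma)|z|^2$. Expanding both sides verifies the identity

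$$(t-s)(3s-2\sigma)^2=-9s^2(s-\sigma)+(3t+\sigma)(3s^2-4\sigma s+|z|^2)+D(t). \tag{3.3}$$

Suppose $d(z)=0$. The first bracket shows that $\sigma$ is a weighted mean of the positive $s_i$. Take $t=1$ in (3.3) and apply $\langle\cdot\rangle$. The left side is nonnegative, so $D(1)\ge0$, which is (3.1). It follows that $3|z|^2<4\sigma^2$, that is, $\angle z<\pi/6$. Since $|z|>\sigma$, it also follows that $\sigma<1$, and then $|z|^2\le4\sigma^2/(3+\sigma)\le\sigma$.

For the converse, $D(\sigma)=-4\sigma\tau^2<0\le D(1)$, so $D(t)=0$ for some $t\in(\sigma,1]$. Take $s_1=2\sigma/3$ and $s_2=t$. As $s_1<\sigma<s_2$, positive weights can be chosen so that the first bracket in (3.2) vanishes. The left side of (3.3) is zero at both $s_1$ and $s_2$, so the second bracket vanishes too. □

For example, take $W=\operatorname{diag}(1,4)$, $h=(2\sqrt2,5)^T$ and $\delta^2=3$. The eigenvalues of (1.3) are $1$, $-2\pm i$ and $-7$. With $\Lambda=5$, the points $z=(-3\pm i)/5$ give equality in (3.1).

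REMARK 3.1. In an eigenbasis of $S$ with $g\ge0$, the off-diagonal entries of $N$ are nonnegative. Routing the rank-one block through one extra vertex produces a graph whose cycles have length three. The angle $\pi/6$ is the one found by Kellogg and Stephens [7] for nonnegative matrices with such graphs.

### 3.2 Sets of eigenvalues

The conditions for several points to be eigenvalues become tractable after a change of parameters that is familiar from the Markov moment problem [9].

For a problem in $\mathcal P_\kappa$, merge equal $s_i$ and discard zero weights. This does not affect nonreal eigenvalues. After relabeling,

$$\varphi(z):=\sum_{i=1}^n\frac{w_i}{s_i+z}=\frac{\prod_{i<n}(z+t_i)}{\prod_{i\le n}(z+s_i)},\qquad s_1<t_1<s_2<\dots<s_n.$$

Conversely, any such interlacing numbers give positive weights with sum one. Set

$$U=[s_1,t_1]\cup\dots\cup[s_{n-1},t_{n-1}]\cup[s_n,\infty).$$

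The sets obtained in this way are exactly the finite unions of nondegenerate closed intervals with $[1,\infty)\subset U\subset[\gamma,\infty)$.

Since $d=(z^2\varphi)'$ and $-\varphi'/\varphi=\int_U(s+z)^{-2}ds$, one has

$$d(z)=2z\varphi(z)H(z),\qquad H(z)=1-\frac12\int_U\frac{z\,ds}{(s+z)^2}. \tag{3.4}$$

The nonreal eigenvalues are therefore the nonreal zeros of $H$, with the same multiplicities. Define

$$\psi(z)=\frac4z-\frac1{z+\gamma}-\frac1{z+1}.$$

THEOREM 3.2. *Distinct points $z_1,\dots,z_\ell$ of the open upper half-plane are eigenvalues of one problem in $\mathcal P_\kappa$ if and only if*

$$\operatorname{Re}\sum_ja_j\psi(z_j)\le\int_\gamma^1\Big|\operatorname{Re}\sum_j\frac{a_j}{(s+z_j)^2}\Big|\,ds\qquad\text{for all }a\in\mathbb C^\ell. \tag{3.5}$$

*In that case a problem of order $n\le2\ell+1$ exists.*

PROOF. On $[\gamma,1]$, let $\eta=1$ in $U$ and $\eta=-1$ elsewhere. The equations $H(z_j)=0$ are equivalent to

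$$\int_\gamma^1\frac{\eta(s)\,ds}{(s+z_j)^2}=\psi(z_j),\qquad j=1,\dots,\ell. \tag{3.6}$$

This proves that (3.5) is necessary.

For sufficiency, let $\eta$ range over all real measurable functions with $|\eta|\le1$. The vectors formed by $\int_\gamma^1\eta\,ds$ and the left sides of (3.6) fill a convex set $K\subset\mathbb R\times\mathbb C^\ell$. This set is compact, by weak-* compactness.

The right side of (3.5) is the support function of the projection of $K$ on $\mathbb C^\ell$. Hence (3.6) has a solution $\eta$. Choose one with the largest integral. It gives a boundary point of $K$, so for some $(a_0,a)\neq0$ it maximizes $\int\eta R\,ds$ over all $|\eta|\le1$, where

$$R(s)=a_0+\operatorname{Re}\sum_j\frac{a_j}{(s+z_j)^2}.$$

The points $-z_j$ and $-\bar z_j$ are all distinct. Thus $R$ is a nonzero rational function whose numerator has degree at most $4\ell$. Consequently $\eta=\operatorname{sign}R$ almost everywhere, with at most $4\ell$ sign changes.

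Let $U$ be the closure of $\{s\in[\gamma,1]:R(s)>0\}\cup[1,\infty)$. It has at most $2\ell+1$ components and defines the required problem. □

### 3.3 Eigenvalues away from the real axis

The first lemma shows that eigenvalues of sufficiently different moduli can be placed independently. For $0<\alpha<\pi/6$, put

$$q(\alpha)=\frac{1+\sin\alpha}{1-2\sin\alpha}.$$

LEMMA 3.3. *Let $0<\alpha<\pi/6$ and $q=q(\alpha)$. Let $z_1,\dots,z_\ell$ be nonreal, with $\angle z_j\le\alpha$. If the intervals $I_j=(|z_j|/q,\,q|z_j|)$ are disjoint and contained in $[\gamma,1]$, then all $z_j$ are eigenvalues of one problem in $\mathcal P_\kappa$.*

PROOF. By conjugation, assume $\operatorname{Im}z_j>0$. Condition (3.5) will be checked with $a_jz_j$ in place of $a_j$. Put

$$R_j(s)=\operatorname{Re}\frac{a_jz_j}{(s+z_j)^2}=\frac{d}{ds}\operatorname{Re}\frac{a_js}{s+z_j},\qquad \beta=\angle z_j.$$

As $s$ runs through $(0,\infty)$, the point $s/(s+z_j)$ describes the major arc from $0$ to $1$ of a circle of diameter $1/\sin\beta$. The omitted arc has central angle $2\beta$.

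The total variation of $\zeta\mapsto\operatorname{Re}(a_j\zeta)$ around the whole circle is $2|a_j|/\sin\beta$. Along the omitted arc it is at most $|a_j|$, because the integral of $|\cos|$ over an interval of length $2\beta$ is at most $2\sin\beta$. Therefore

$$\int_0^\infty|R_j|\,ds\ge\Big(\frac2{\sin\alpha}-1\Big)|a_j|.$$

The bound $|s+z_j|\ge\big|s-|z_j|\big|$ gives $\int_{(0,\infty)\setminus I_j}|R_j|\,ds\le2|a_j|/(q-1)$. Using $|\sum_iR_i|\ge|R_j|-\sum_{i\ne j}|R_i|$ on each $I_j$, one obtains

$$\int_\gamma^1\Big|\sum_jR_j\Big|\,ds\ge\Big(\frac2{\sin\alpha}-1-\frac4{q-1}\Big)\sum_j|a_j|=\Big(3+\frac2{q-1}\Big)\sum_j|a_j|.$$

On the other hand, $q\gamma\le|z_j|\le1/q$ implies

$$|z_j\psi(z_j)|=\Big|3+\frac\gamma{z_j+\gamma}-\frac{z_j}{z_j+1}\Big|\le3+\frac2{q-1}.$$

Thus (3.5) holds. □

The second lemma shows that few such eigenvalues can have comparable moduli.

LEMMA 3.4. *Let $0<\alpha\le\pi/6$ and $t>0$. A problem in $\mathcal P_\kappa$ has at most $C\alpha^{-1}\log(1/\alpha)$ eigenvalues with $t\le|z|\le2t$ and $\angle z\ge\alpha$.*

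PROOF. The integral $\int_0^\infty|z||s+z|^{-2}ds$ is at most $\pi|z|/|\tau|$. It is at most $\pi/2$ if $\operatorname{Re}z\ge0$, and it equals $1$ if $z>0$. By (3.4), $|H|\le C/\alpha$ in the sector $\angle z>\alpha/2$, and $H(t)\ge1/2$.

Map this sector onto the unit disc by

$$\omega=\frac{\zeta-1}{\zeta+1},\qquad\zeta=(z/t)^\mu,\qquad\mu=\frac{\pi}{2\pi-\alpha}.$$

The point $t$ goes to zero. The eigenvalues to be counted have $1\le|\zeta|\le2$ and $|\arg\zeta|\le\pi/2-\mu\alpha/2$. For them,

$$1-|\omega|^2=\frac{4\operatorname{Re}\zeta}{|\zeta+1|^2}\ge c\alpha.$$

Jensen's inequality bounds the sum of $\log(1/|\omega|)$ over the zeros of $H$ by $\log(2C/\alpha)$. The claim follows. □

All nonreal eigenvalues have $\gamma\le|z|\le1$. For fixed $0<\alpha<\pi/6$, the two lemmas therefore show that the largest number of nonzero eigenvalues with $\angle z\ge\alpha$ has exact order $\log\kappa$ as $\kappa\to\infty$.

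## 4 Polynomial preconditioners for the QEP

Define

$$\nu(\alpha)=\frac{\pi}{2\pi-2\alpha},\qquad\text{so that}\qquad\nu(0)=\frac12,\quad\nu(\pi/6)=\frac35.$$

### 4.1 Construction

Let $\alpha_1=\pi/6+\gamma$, which is less than $\pi/4$. For $0<\alpha\le\alpha_1$ and $\gamma\le a\le1$, consider the convex polygon

$$E(\alpha,a)=\{z:\ \gamma/2\le\sigma\le3,\ \ |\tau|\le\sigma\tan\alpha_1,\ \ |\tau|\le(\sigma+a)\tan\alpha\}.$$

By Section 2.1 and Theorem 3.1, the trapezoid $E(\alpha_1,1)$ contains in its interior every nonzero eigenvalue of every problem in $\mathcal P_\kappa$. More generally, a nonzero eigenvalue outside $E(\alpha,a)$ must violate the last inequality in the definition. It then satisfies

$$\angle z>\alpha,\qquad\max(\gamma,a\tan\alpha)\le|z|\le1. \tag{4.1}$$

LEMMA 4.1. *For every $k\ge1$ there is a real polynomial $p_k$ of degree at most $k$, with $p_k(0)=1$, such that*

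$$\max_{E(\alpha,a)}|p_k|\le3\exp\big(-ck\,a^{\nu(\alpha)}(\gamma/a)^{3/5}\big).$$

PROOF. Let $\Phi$ map the exterior of $E=E(\alpha,a)$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Put $G=\log|\Phi|$. Since $E$ lies in the disc $|z|\le5$, one has $G(10)\ge\log2$.

A positive harmonic function $V$ in the right half-plane satisfies $V(t)\ge(t/t')V(t')$ for $0<t<t'$, by Harnack's inequality. The sectors $|\arg(z-a)|<\pi-\alpha$ and $|\arg z|<\pi-\alpha_1$ avoid $E$. They are mapped onto that half-plane by $(z-a)^{\nu(\alpha)}$ and $z^{\nu(\alpha_1)}$, respectively. Hence

$$G(2a)\ge(a/10)^{\nu(\alpha)}G(10),\qquad G(\gamma/4)\ge\big(\gamma/(8a)\big)^{\nu(\alpha_1)}G(2a).$$

Harnack's inequality in $|z|<\gamma/2$ gives $G(0)\ge G(\gamma/4)/3$. As $\nu(\alpha_1)\le3/5+\gamma$ and $\gamma^\gamma\ge1/2$, it follows that

$$G(0)\ge c\,a^{\nu(\alpha)}(\gamma/a)^{3/5}.$$

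Let $\Phi_k$ be the $k$th Faber polynomial of $E$, that is, the polynomial part of $\Phi^k$. For a convex set with interior points, $|\Phi_k-\Phi^k|\le1$ on its boundary and in its exterior [8, Theorem 2]. Thus $|\Phi_k|\le2$ on $E$, and $|\Phi_k(0)|\ge\exp(kG(0))-1$.

Take $p_k=\Phi_k/\Phi_k(0)$ if $\exp(kG(0))\ge3$, and $p_k=1$ otherwise. In both cases $|p_k|\le3\exp(-kG(0))$ on $E$. □

### 4.2 The least degree

The following form of the Carleman–Tsuji inequality [16, Theorem III.67] is needed. Let $V\ge0$ be continuous and subharmonic in the plane. Suppose $V$ vanishes somewhere on each circle $|z|=t$ with $\gamma\le t\le1$. Let $\theta(t)$ be the angular measure of the part of that circle where $V>0$. Then

$$V(0)\le C\exp\Big(-\pi\int_\gamma^1\frac{dt}{t\,\theta(t)}\Big)\max_{|z|=2}V(z). \tag{4.2}$$

LEMMA 4.2. *For all $r\ge1$ and $0<\varepsilon\le1/2$,*

$$\frac{k_r(\kappa,\varepsilon)}{\log(1/\varepsilon)}\ge c\,\kappa^{1/2}\exp\Big(\int_0^{\pi/6}\big(\log\kappa-4r\log q(\alpha)\big)_+\,\nu'(\alpha)\,d\alpha\Big),$$

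*where $(\cdot)_+$ denotes the positive part.*

PROOF. Let $p$, of degree $k$, satisfy the condition of Definition 2.1. By (2.2), $|p|\le\varepsilon$ on $[-1,-\gamma]$. Put $V=(\log(|p|/\varepsilon))_+$, so that $V(0)=\log(1/\varepsilon)$.

By Bernstein's inequality, a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $(2|\zeta|+1)^k$ at any complex $\zeta$. Applied with $\zeta=4z+3$, this gives $V\le k\log23$ on $|z|=2$.

For $t\in[\gamma,1]$, let $\vartheta(t)$ be the largest number in $[0,\pi/6]$ such that $|p|\le\varepsilon$ on the arc $|z|=t$, $\angle z\le\vartheta(t)$. This function is upper semicontinuous, and $\theta(t)\le2\pi-2\vartheta(t)$. By (4.2),

$$\log(1/\varepsilon)\le Ck\exp\Big(-\int_\gamma^1\nu(\vartheta(t))\frac{dt}t\Big). \tag{4.3}$$

Fix $0<\alpha<\pi/6$, and let $q=q(\alpha)$ and $B_\alpha=\{t:\vartheta(t)<\alpha\}$. Each $t\in B_\alpha$ is the modulus of a nonreal point $z$ with $\angle z\le\alpha$ and $|p(z)|>\varepsilon$.

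Consider a family of points $t\in B_\alpha\cap[q\gamma,1/q]$ whose intervals $(t/q,qt)$ are disjoint. By Lemma 3.3, the corresponding points $z$ are eigenvalues of a single problem. Zero is another eigenvalue at which $|p|>\varepsilon$, so the family has at most $r-1$ members.

Take a maximal such family. Every point of $B_\alpha\cap[q\gamma,1/q]$ is then within a factor $q^2$ of a member. Adding the two end intervals gives

$$\int_{B_\alpha}\frac{dt}t\le4(r-1)\log q+2\log q\le4r\log q.$$

Finally, Fubini's theorem gives

$$\int_\gamma^1\nu(\vartheta(t))\frac{dt}t=\frac12\log\kappa+\int_0^{\pi/6}\nu'(\alpha)\int_{[\gamma,1]\setminus B_\alpha}\frac{dt}t\,d\alpha.$$

The inner integral is at least $(\log\kappa-4r\log q(\alpha))_+$. Substitution in (4.3) completes the proof. □

THEOREM 4.3. *There are absolute constants $c,C>0$ such that the following holds for all $\kappa\ge4$ and $0<\varepsilon\le1/2$.*

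*(a) If $1\le r\le\log\kappa$, then*

$$c\,\kappa^{3/5}\exp(-Cr)\le\frac{k_r(\kappa,\varepsilon)}{\log(1/\varepsilon)}\le C\kappa^{3/5}\exp(-cr).$$

*(b) If $r=\beta\log\kappa$ with $\beta\ge1$, then*

$$c\,\kappa^{1/2+c/\beta}\le\frac{k_r(\kappa,\varepsilon)}{\log(1/\varepsilon)}\le C\kappa^{1/2+C\log(2\beta)/\beta}.$$

PROOF. *Lower bounds.* The function $\log q(\alpha)$ has only a logarithmic singularity at $\pi/6$, so it is integrable. Dropping the positive part in Lemma 4.2 and using $\nu(\pi/6)-\nu(0)=1/10$ gives the lower bound in (a).

For (b), restrict the integral to $\alpha\le1/(32\beta)$. There $\log q\le q-1\le4\alpha$, and so $4r\log q\le\frac12\log\kappa$. Since $\nu'\ge1/(2\pi)$, the integral is at least $(\log\kappa)/(128\pi\beta)$.

*Upper bounds.* Suppose that each problem has at most $r-1$ nonzero eigenvalues outside $E(\alpha,a)$. Lemma 4.1 then gives

$$k_r(\kappa,\varepsilon)\le C\,a^{-\nu(\alpha)}(a\kappa)^{3/5}\log(1/\varepsilon). \tag{4.4}$$

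The choice $(\alpha,a)=(\alpha_1,1)$ is admissible for every $r$, and yields $k_r\le C\kappa^{3/5}\log(1/\varepsilon)$. This settles (a) for bounded $r$ and (b) for bounded $\beta$.

For larger $r$ in (a), take $\alpha=\pi/12$ and $a=\exp(-c_1r)$ with $0<c_1\le1$, so that $a\ge\gamma$. By (4.1) and Lemma 3.4, at most $C(1+c_1r)$ nonzero eigenvalues lie outside $E(\alpha,a)$. This is at most $r-1$ when $c_1$ is a small absolute constant and $r$ exceeds an absolute constant. Since $3/5-\nu(\pi/12)=3/55$, (4.4) gives the claim.

For larger $\beta$ in (b), take $a=\gamma$. For $\alpha\le\pi/6$, at most $C_1\alpha^{-1}\log(1/\alpha)\log\kappa$ nonzero eigenvalues lie outside $E(\alpha,\gamma)$, where $C_1\ge1$ is absolute. Choose $\alpha=2C_1(\log\beta)/\beta$. Once $\beta$ exceeds an absolute constant, $\alpha\le\pi/6$ and the count is at most $r/2\le r-1$. Now (4.4) gives $k_r\le C\kappa^{\nu(\alpha)}\log(1/\varepsilon)$, and $\nu(\alpha)\le1/2+\alpha$. □

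Since $k_r$ is nonincreasing in $r$, the theorem has the following consequence.

COROLLARY 4.4. *Fix $0<\varepsilon\le1/2$, and let $r=r(\kappa)$ as $\kappa\to\infty$.*

*(a) The ratio $\log k_r/\log\kappa$ tends to $3/5$ if and only if $r/\log\kappa\to0$.*

*(b) It tends to $1/2$ if and only if $r/\log\kappa\to\infty$.*

*(c) For $k_r=O(\kappa^{1/2})$, it is necessary that $r=\Omega(\log^2\kappa)$, and sufficient that $r=\Omega(\log^2\kappa\,\log\log\kappa)$.*

### 4.3 Convergence of the method

The matrix $N$ is in general not normal, so its eigenvalues describe only asymptotic rates. For a single vector, the next theorem shows that nonnormality costs at most a logarithm of $\kappa$.

Right and left null vectors of $N$, and the associated spectral projector, are

$$v_R=\begin{pmatrix}e\\S^{-1}e\end{pmatrix},\qquad v_L=\begin{pmatrix}S^{-1}e\\e\end{pmatrix},\qquad P=\frac{v_Rv_L^T}{2e^TS^{-1}e}.$$

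THEOREM 4.5. *Let $p_k$ be the polynomial of Lemma 4.1 for $E=E(\alpha_1,1)$. For every problem in $\mathcal P_\kappa$,*

$$\|p_k(N)-P\|\le C\kappa^9\exp(-ck\kappa^{-3/5}).$$

*Let $v$ be a unit vector with $|v_L^Tv|\ge\omega\|v_L\|>0$, and let $0<\varepsilon\le1/2$. If $k\ge C\kappa^{3/5}\log(\kappa/(\omega\varepsilon))$, then the upper half of $p_k(N)v$, scaled to length $\delta$, is within $\varepsilon\delta$ of $y_*$ or of $-y_*$.*

PROOF. Cauchy's formula gives

$$p_k(N)-P=\frac1{2\pi i}\oint_{\partial E}p_k(z)(zI-N)^{-1}dz.$$

It thus suffices to bound the resolvent by $C\kappa^9$ on $\partial E$. On the side $\sigma=3$ this follows from $\|N\|\le2$.

On the other sides, $Y=(S+zI)^{-1}$ has norm at most $2\kappa$. The Sherman–Morrison formula reads

$$(zI-N)^{-1}=X+\frac1{d(z)}X\begin{pmatrix}0&gg^T\\0&0\end{pmatrix}X,\qquad X=\begin{pmatrix}Y&0\\Y^2&Y\end{pmatrix}.$$

Here $\|X\|\le6\kappa^2$ and $\|g\|\le1$. It remains to show that $|d|\ge c\gamma^5$.

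On the side $\sigma=\gamma/2$, one has $|\arg(s_i+z)|\le\pi/4$ and $|s_i+z|\le2$. Therefore

$$\operatorname{Re}F=\sum_i w_i\operatorname{Re}\Big(\frac1{s_i+z}+\frac{s_i}{(s_i+z)^2}\Big)\ge\frac13,$$

and $|d|\ge\gamma/6$. On the slanted sides,

$$3s^2-4\sigma s+|z|^2\ge|z|^2\big(1-\tfrac43\cos^2\alpha_1\big)\ge\gamma|z|^2.$$

By (3.2), $|d|\ge|z||\operatorname{Im}F|\ge c\gamma|z|^4\ge c\gamma^5$. This proves the first assertion.

The upper half of $Pv$ is a multiple of $e$ of length at least $\omega/2$, because $e^TS^{-1}e\le\|v_L\|$. The second assertion follows by normalization. □

The sign is identified by the inequality $h^Ty_*>0$.

### 4.4 Computational remarks

The usual polynomial preconditioner for a rightmost eigenvalue is a Chebyshev polynomial adapted to an ellipse [13]. For (1.3) it does not improve the worst-case order of the shifted power method. Let $Z_\kappa$ be the set of all nonzero eigenvalues of problems in $\mathcal P_\kappa$.

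PROPOSITION 4.6. *Let $\kappa>104$. Let $p_k(z)=T_k(a_1z+a_0)/T_k(a_0)$, where $T_k$ is the Chebyshev polynomial and the complex numbers $a_0$ and $a_1\neq0$ do not depend on $k$. Then, along the indices for which $p_k$ is defined,*

$$\liminf_{k\to\infty}\ \sup_{Z_\kappa}|p_k|^{1/k}\ge(1-104/\kappa)^{1/2}.$$

*For comparison, $\sup_{Z_\kappa}|1+z/2|\le(1-3/(4\kappa))^{1/2}$.*

PROOF. Let $\mathcal E$ be the smallest filled ellipse with foci $(\pm1-a_0)/a_1$ that contains $Z_\kappa$. By the root asymptotics of $T_k$, the lower limit is at least one if $0\in\mathcal E$. Otherwise it is at least $\exp(-G_{\mathcal E}(0))$, where $G_{\mathcal E}$ is the exterior Green function with pole at infinity.

In the latter case, identify $\mathbb C$ with $\mathbb R^2$ and write $\mathcal E=\{Q\le0\}$, where

$$Q(\xi)=Q_0+v^T\xi+\xi^TM\xi,\qquad Q_0>0,\quad\|v\|=1,$$

and $M$ is positive definite.

By (2.2) and Theorem 3.1, $\mathcal E$ contains $-\gamma$, $-1$ and $-\frac12\pm\frac i6$. The first point gives $Q_0\le\gamma$. By convexity, $\mathcal E$ contains the disc with center $-\frac12$ and radius $52^{-1/2}$. Average $Q$ over the two ends of the diameter parallel to a dominant eigenvector of $M$. This gives $\|M\|\le26$.

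Hence $Q(\xi)\le\gamma+v^T\xi+26\|\xi\|^2$, and $\mathcal E$ contains the disc with center $-v/52$ and radius $(1-104\gamma)^{1/2}/52$. Comparison of Green functions yields $G_{\mathcal E}(0)\le-\frac12\log(1-104\gamma)$.

For the last assertion, nonreal eigenvalues satisfy $|z+2|^2\le4-3\sigma\le4-3\gamma$, because $|z|^2\le\sigma$. The bound $4-3\gamma$ also holds on $[-2,-\gamma]$. □

REMARK 4.1. The lower bounds hold even though $\lambda_*$ is known to the designer of $p$. The upper bounds in Theorem 4.3 need only an overestimate of $\lambda_*$ with error at most $\gamma\Lambda/4$. Such an error shifts the normalized spectrum to the left by at most $\gamma/4$, and eigenvalues in $E$ stay in $E$. At the wanted eigenvalue, $G\ge G(0)/3$ by Harnack's inequality. Only the constants change.

## 5 Conclusions

The nonreal eigenvalues of the QEP used in RTLS lie in the loop of a cubic curve. This region is exact, and an integral inequality decides which finite sets of nonreal points can occur together.

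For nondegenerate problems, the corner of the loop determines the cost of polynomial preconditioners that are fixed in advance. With one vector, the worst-case number of products per digit has order $\kappa$ for Chebyshev polynomials and order $\kappa^{3/5}$ for the best polynomials. Only logarithmically many eigenvalues of any one problem lie at a fixed positive angle from the real axis or beyond it. A block of polylogarithmic size therefore restores the exponent $1/2$ of the symmetric case, in the sense of asymptotic rates.

All results assume exact arithmetic. The factor $\log(2\beta)$ between the exponents in Theorem 4.3(b) has not been removed, and the exact exponent for $r$ proportional to $\log\kappa$ remains to be found.
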